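# The Critical Total Weight for Hierarchical Bayesian Estimation Under Informative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey-weighted pseudo posterior raises each likelihood contribution to a power proportional to the inverse inclusion probability, and the powers are customarily scaled to sum to the sample size $n$. We show that under hierarchical priors this scaling decides consistency, and we find the exact threshold. We consider regular regression models with log-concave likelihoods and dispersion parameters in a compact set. The designs are informative, have inclusion probabilities bounded away from zero, and act independently, or nearly so, on clusters of fixed size. Let the weights sum to $cn$. A variational problem for a single cluster defines a constant $c_*$. If $c<c_*$, the pseudo posterior contracts at the prior mass rate under every mixture of log-concave priors that meets a summability condition, with no entropy condition on the model. If $c>c_*$, and the covariates and regression function are continuous, it is inconsistent under some such prior. For normal regression with Gaussian priors and weights independent of the data, the corresponding threshold is exactly Kish's effective sample size. Whenever the design effect of the score exceeds one, the customary scaling is inconsistent under a Gaussian trend plus a Matérn process with standard priors on its amplitude and range.

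## 1 Introduction

A hierarchical model lets the data decide how much structure to fit. Variance components, smoothing parameters and numbers of basis functions are all learned through the marginal likelihood. When the data come from an informative survey, Savitsky & Toth (2016) propose to keep the analyst's population model and to exponentiate each likelihood contribution by a sampling weight. They scale the weights to sum to $n$, which they regard as the amount of information in the sample. Their aim is one procedure that is consistent for whatever model the analyst chooses.

We ask how much total weight a sample can bear if that aim is to be met. In a regular model of fixed dimension, the total affects only the spread of the pseudo posterior. In a hierarchical model it also affects the comparison between simple and complex explanations. If the weighted score varies more than the weighted information predicts, the marginal likelihood reads the excess as heterogeneity in the population.

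Our main result says that, for log-concave models and priors, it is enough to examine one spurious explanation: an independent random effect for each cluster. If some such effect raises the expected log pseudo marginal likelihood, a hierarchical prior exists under which the pseudo posterior is inconsistent. If none does, every smaller total weight gives contraction under all the hierarchical priors we consider.

### 1.1 Examples

Each example is a correctly specified normal regression with continuous covariates and a continuous regression function. The prior is a Gaussian trend plus a Matérn process with unknown amplitude and range. The conclusions follow from Theorems 3.1–3.3.

*Example 1:* Units above the regression function are sampled at three times the rate of those below it. The pseudo posterior is consistent if the weights sum to $cn$ with $c<3/4$. It is inconsistent if $c>3/4$, and so it is inconsistent under the customary scaling.

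*Example 2:* The weights are independent of the data, and one percent of the sampled units carry ten times the weight of the rest. The threshold is Kish's effective sample size, about $0.60n$. Keeping every exponent below one, as in the theory of fractional posteriors, would permit only $0.11n$.

*Example 3:* Households of four people are sampled with equal probabilities, and the residuals have intraclass correlation $0.2$. The threshold is $n/1.6$, although all weights are equal.

### 1.2 Review of results on consistency and weight scaling

Savitsky & Toth (2016) state a contraction theorem that assumes an entropy bound on a sieve and exponentially small prior mass outside it. Williams & Savitsky (2020) extend the statement to bounded clusters. Han & Wellner (2021) study weighted posteriors under conditions on model complexity and prior mass. These results identify no critical total weight. We do not use them, and we do not claim that our inconsistent priors meet their sieve conditions.

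The scale of the weights has mainly been discussed in connection with coverage (Williams & Savitsky 2021; Morikawa, Kim & Chang 2026). Scaling to the effective sample size of Kish (1965) was proposed by Potthoff, Woodbury & Manton (1992). The mechanism behind our negative result is known in random intercept models, where weight scaling affects the bias of variance components in small groups (Pfeffermann et al. 1998; Rabe-Hesketh & Skrondal 2006). Lee, Williams & Savitsky (2026) describe the scaling question as still debated and leave hyperparameters outside their diagnostic.

Contraction from prior mass alone is known for fractional posteriors (Walker & Hjort 2001; Zhang 2006; Bhattacharya, Pati & Yang 2019). That theory needs the powered likelihood ratio to have mean at most one. Van Erven et al. (2015) relate this central condition to an inequality for all mixtures of likelihoods, and Grünwald & van Ommen (2017) trace inconsistency under misspecification to mixtures that outperform the best model element. Our criterion is that mixture inequality, restricted to log-concave or Gaussian mixing laws. The restricted inequality can hold when the central condition fails. The new step is to prove that it still gives contraction. We use the sequential factorization of the marginal likelihood (Dawid 1984) and a summability condition in the style of Walker (2004).

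Section 2 defines the pseudo posterior. Section 3 states the threshold theorems and evaluates the threshold. Section 4 verifies the conditions for common models and priors, and Section 5 discusses their scope. The proofs and four enabling lemmas are in the appendices.

## 2 Method to Account for Informative Sampling

### 2.1 Population model and sampling design

The population has $N$ clusters of $k$ units, with $k$ fixed. The case $k=1$ is element sampling. Cluster $i$ has covariates $x_i$ and responses $y_i=(y_{i1},\dots,y_{ik})$. The model specifies the marginal densities
$$
y_{ij}\mid x_i\sim p(\cdot\mid f_j(x_i),\sigma),\qquad j=1,\dots,k .
$$
Each $f_j$ takes values in $\mathbb R^D$, and $f=(f_1,\dots,f_k)$. Since $x_i$ may collect the covariates of all $k$ units, unit-level regressions are included. The dispersion parameter $\sigma$ lies in a compact Euclidean set $\Sigma$, which may be a single point. The true value is $(f_0,\sigma_0)$, with $f_0$ bounded. Responses within a cluster may be dependent in any way.

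Let $\delta_{ij}$ be the inclusion indicators and $n=\sum_{i,j}\delta_{ij}$. Under the *reference design*, the vectors $(x_i,y_i,\pi_i,\delta_i)$ are independent copies of $(x,y,\pi,\delta)$, and
$$
E(\delta_j\mid x,y,\pi)=\pi_j .
$$
The inclusion probabilities may depend on the responses, and selection within a cluster is otherwise arbitrary. Throughout, $E$ and $\Pr$ refer to the population together with the reference design. Condition (A4) below admits further designs.

### 2.2 Pseudo posterior

Put $\bar\pi=k^{-1}\sum_jE\pi_j$ and $w_{ij}=\bar\pi\delta_{ij}/\pi_{ij}$, so that $\sum w_{ij}/n\to1$ in probability. For $u\in\mathbb R^{kD}$ define
$$
\ell_j(u_j,\sigma)=\log\frac{p(y_j\mid f_{0j}(x)+u_j,\sigma)}{p(y_j\mid f_{0j}(x),\sigma_0)},\qquad
\Lambda(u,\sigma)=\sum_{j=1}^k w_j\ell_j(u_j,\sigma).
$$
Write $\Lambda_i$ for the copy belonging to cluster $i$, and for $b>0$ let
$$
L_b(f,\sigma)=\exp\Big\{b\sum_{i=1}^N\Lambda_i\big(f(x_i)-f_0(x_i),\sigma\big)\Big\}.
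$$

The analyst scales the weights to sum to $T_N$. This may be any statistic with $T_N/n\to c\in(0,\infty)$ in probability. The customary choice has $c=1$. With $\hat c=T_N/\sum w_{ij}$, the pseudo posterior under a prior $\Pi$ on $(f,\sigma)$ is
$$
\Pi^\pi(B)=\frac{\int_BL_{\hat c}\,d\Pi}{\int L_{\hat c}\,d\Pi}. \tag{1}
$$
The unknowns $f_0$, $\sigma_0$ and $\bar\pi$ cancel from (1).

## 3 Pseudo Posterior Consistency

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We measure error by the population Hellinger distance
$$
\bar h^2(f,\sigma)=\sum_{j=1}^kE\,h^2\big(p(\cdot\mid f_j(x),\sigma),\,p(\cdot\mid f_{0j}(x),\sigma_0)\big).
$$

### 3.1 Single-cluster functionals

Let $\mathcal M$ be the class of log-concave probability laws. In the normal model we may instead take $\mathcal M$ to be the class of Gaussian laws. Degenerate laws are allowed in both cases. A prior on $f$ is *of class* $\mathcal M$ if all its finite-dimensional distributions belong to $\mathcal M$. Random functions are assumed jointly measurable.

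For a law $\mu\in\mathcal M$ on $\mathbb R^{kD}$, define
$$
X_c(\mu,\sigma)=\log\int e^{c\Lambda(u,\sigma)}\mu(du),\qquad J_c(x,\mu,\sigma)=E\{X_c(\mu,\sigma)\mid x\}.
$$
Thus $J_c$ is the expected gain, over the truth, from giving one cluster a random effect with law $\mu$. Set
$$
\Psi(c)=\sup_{\sigma\in\Sigma}E\sup_{\mu\in\mathcal M}J_c(x,\mu,\sigma),\qquad c_*=\sup\{c>0:\Psi(c)=0\}. \tag{2}
$$
Taking $\sigma=\sigma_0$ and the point mass at zero shows that $\Psi\ge0$. Since $X_c/c$ is nondecreasing in $c$, we have $\Psi(c)=0$ for every $c<c_*$. We call $c_*n$ the *critical total weight*.

For a nonzero $a\in\mathbb R^{kD}$, the design effect of the score in direction $a$ is
$$
\kappa(a)=\frac{E\{a^\top\nabla_u\Lambda(0,\sigma_0)\}^2}{-E\,a^\top\nabla_u^2\Lambda(0,\sigma_0)\,a}.
$$

### 3.2 Main result

Let $\xi_N\to0$ with $N\xi_N^2\ge\log N$. The following conditions are to hold for some positive constants $C,\eta,\lambda_0,\gamma,\alpha$.

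**(A1)** (Regular log-concave likelihood) The function $\log p(y\mid u,\sigma)$ is finite, concave and twice continuously differentiable in $u$. For some function $g$, the quantity $V(y,u,\sigma)=g(y)-\log p(y\mid u,\sigma)$ satisfies $V\ge1$ and $\|\nabla_u^2V\|\le CV$, and $\log V$ is $C$-Lipschitz in $(u,\sigma)$. The envelope $Y=\sum_jV(y_j,f_{0j}(x),\sigma_0)$ satisfies $E(e^{\lambda_0Y}\mid x)\le C$.

**(A2)** (Identifiability) For all $x,j,u,\sigma$,
$$
h^2\big(p(\cdot\mid f_{0j}(x)+u,\sigma),\,p(\cdot\mid f_{0j}(x),\sigma_0)\big)\ge\eta\{(|u|^2\wedge1)+|\sigma-\sigma_0|^2\}.
$$

**(A3)** (Extreme predictors) One of the following holds.

- There is a set $\mathcal Y_0$, with $\Pr(y_j\in\mathcal Y_0\mid x)\ge\eta$ for all $j$, such that $V\to\infty$ as $|u|\to\infty$, uniformly over $y\in\mathcal Y_0$ and $\sigma$.
- The model is binary logistic, and every *pattern* has probability, given $x$, either zero or at least $\eta$. A pattern is a nonempty set of sampled units together with their responses.

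**(A4)** (Design) Almost surely $\pi_j\ge1/\gamma$ for all $j$. Given the population, the actual design gives each sample at most $N^\alpha$ times its probability under the reference design.

**(A5)** (Hierarchical prior) There are numbers $H_l\ge0$ and priors $\Pi_l$ of class $\mathcal M$, both possibly depending on $N$, with two properties. For all $x_1,\dots,x_N$, the law of $(f(x_1),\dots,f(x_N))$ under $\Pi$ is bounded above by its law under $\sum_lH_l\Pi_l$. For every $\lambda>0$,
$$
\log\sum_lH_l^\lambda\le C_\lambda N\xi_N^2 .
$$

**(A6)** (Prior mass) $\Pi(\|f-f_0\|_\infty\le\xi_N,\ |\sigma-\sigma_0|\le\xi_N)\ge e^{-CN\xi_N^2}$.

Section 4 verifies (A1)–(A3) for the normal, Poisson and multivariate Poisson-lognormal models. It also does so for the logistic model, where the requirement on patterns is automatic if $k=1$.

Condition (A4) covers the reference design itself. It also covers the designs obtained from it by fixing the sample size at its modal value in each of finitely many strata, which include stratified simple random sampling. The weights always use the reference probabilities $\pi_{ij}$.

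Condition (A5) restricts the hyperprior and places no restriction on the dimension or roughness of the components $\Pi_l$. Some such condition is needed, because point masses are log-concave and so every prior is a mixture of log-concave priors.

**Theorem 3.1.** *Suppose (A1)–(A6) hold. Then $c_*>0$. If $c<c_*$, then for $M$ sufficiently large,*
$$
\Pi^\pi(\bar h\ge M\xi_N)\to0\quad\text{in probability}.
$$

For the converse, let $x\in[0,1]^d$. A *trend-plus-Matérn prior with direction $a$* sets
$$
f(x)=U_0(x)+t\,U(x/r)\,a , \tag{3}
$$
with $U_0,U,t,r,\sigma$ independent. Here $U_0$ is a centered Gaussian process whose support is the space of all continuous functions, and $U$ is a Matérn process with unit variance. The priors on $t$ and $\sigma$ have full support in $(0,\infty)$ and $\Sigma$. Both $|\log t|$ and $|\log r|$ have some finite exponential moment, and
$$
\log\Pi(r\le s)=o(s^{-d})\qquad(s\downarrow0). \tag{4}
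$$
Gamma, lognormal and half-Cauchy priors on the range $r$ satisfy (4), as do inverse gamma priors when $d\ge2$.

**Theorem 3.2.** *Suppose (A1)–(A4) hold, $x$ has a bounded density on $[0,1]^d$, and $f_0$ is continuous.*

*(i) If $c>c_*$, there is a prior, not depending on $N$, that satisfies (A5) and (A6) for some $\xi_N\to0$ and for which, for some $\varepsilon>0$,*
$$
\Pi^\pi(\bar h\le\varepsilon)\to0\quad\text{in probability}.
$$

*(ii) If $c\,\kappa(a)>1$, then $c>c_*$, and every trend-plus-Matérn prior with direction $a$ is such a prior.*

Above the threshold, then, the pseudo posterior leaves a fixed neighborhood of the truth. By Theorem 3.1, the same prior and design give consistency once $c<c_*$.

### 3.3 Value of the critical total weight

Suppose that clusters are sampled whole, so that $\pi$ and $\delta$ are scalars. Let $\omega=\bar\pi/\pi$ be the weight that a cluster receives if it is sampled. Its population mean $E\omega$ is Kish's factor, the limit of $n\sum w_{ij}^2/(\sum w_{ij})^2$.

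**Theorem 3.3.** *Suppose (A1)–(A4) hold and clusters are sampled whole.*

*(i) Consider the normal model with the Gaussian class, and put $\epsilon=(y-f_0(x))/\sigma_0$. Let $\kappa$ be the largest eigenvalue of $E(\omega\epsilon\epsilon^\top)$. Let $\bar\kappa$ be the least almost sure bound on the eigenvalues of both $E(\omega\epsilon\epsilon^\top\mid x)$ and $E(\omega\mid x)E(\epsilon\epsilon^\top\mid x)$. Then*
$$
1/\bar\kappa\le c_*\le1/\kappa .
$$
*In particular, if $\pi$ is independent of $(x,y)$ and the residuals have constant intraclass correlation $\rho\ge0$ given $x$, then*
$$
c_*=\frac1{E\omega\,\{1+(k-1)\rho\}}. \tag{5}
$$

*(ii) Consider any of the models, with the log-concave class, $k=1$, $\sigma$ known, and $\pi$ independent of $(x,y)$. Put $\tau=\sup_{t>0}t\Pr(\omega\ge t)^{1/2}$. Then*
$$
\frac1{C\tau}\le c_*\le\frac C\tau ,
$$
*where $C$ depends on the model and the law of $(x,y)$, but not on $\gamma$ or the law of $\pi$.*

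The denominator in (5) is Kish's design effect for weighting and clustering (Gabler, Häder & Lahiri 1999). It was introduced to approximate a variance, and here it marks the exact boundary of consistency. Part (i) also gives exact values under informative designs. In Example 1, $\omega$ equals $2$ or $2/3$ according to the sign of $\epsilon$, so $\kappa=\bar\kappa=4/3$.

In normal regression with known variance, $k=1$ and weights independent of the data, three norms of $\omega$ appear. Gaussian priors are governed by the $L_1$ norm, and log-concave priors by the weak $L_2$ norm $\tau$. The central condition is governed by the $L_\infty$ norm, because
$$
Ee^{c\Lambda(u,\sigma_0)}=1-\bar\pi+E\big[\pi\exp\{c\omega(c\omega-1)u^2/(2\sigma_0^2)\}\big]
$$
is unbounded in $u$ as soon as $\Pr(c\omega>1)>0$. The ratios between these norms can be arbitrarily large.

## 4 Application

### 4.1 Population models

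We verify the model conditions in four cases.

- **Normal**, with $\Sigma=[\sigma_-,\sigma_+]\subset(0,\infty)$. Take $V=1+\log(\sigma/\sigma_-)+(y-u)^2/(2\sigma^2)$. The derivative bounds in (A1) are immediate.
- **Logistic.** Take $V=1-\log p$, whose first two derivatives are bounded.
- **Poisson**, with mean $e^u$. Take $V=1+y-\log p$. Markov's inequality gives $p(y\mid u)\le\exp\{y-(1-e^{-1})e^u\}$. Hence $y+e^u\le CV$, which bounds both derivatives.
- **Multivariate Poisson-lognormal**, the model that Savitsky & Toth (2016) use for hires and separations. Given $\psi\sim N_D(u,\sigma)$, the counts are independent Poisson with log means $\psi$. The weight is applied to the integrated likelihood, and $\Sigma$ consists of the covariance matrices with eigenvalues in $[\sigma_-,\sigma_+]$. Log-concavity follows from Prékopa (1973). Take $V=1-\log p$. Its gradient and its Hessian in $u$ are bounded by $C$ times one plus the posterior mean of $|\psi-u|^2$. For large $C$, the posterior mean of $e^{|\psi-u|^2/C}$ is at most $2/p(y\mid u,\sigma)$. Jensen's inequality now gives the bound $CV$.

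In each case $\int\sqrt{p(\cdot\mid f_{0j}(x),\sigma_0)}$ is bounded. Together with the exponential moments of a Poisson variable and Hölder's inequality, this gives the moment bound on $Y$. For (A3), take $\mathcal Y_0=[-1,1]$ in the normal model and $\mathcal Y_0=\{(1,\dots,1)\}$ in the count models.

For bounded $u$, the parameter $(u,\sigma)$ is a Lipschitz function of the first two moments of $y$. By the Cauchy–Schwarz inequality, these moments differ by at most $Ch$, and (A2) follows. For large $|u|$, the probability of $\mathcal Y_0$, or of one of the two binary outcomes, tends to zero, so $h$ is bounded below.

### 4.2 Priors and choice of scale

Let each coordinate of $f$ be a trigonometric series of common length $L$. Let $L$ be geometric, let the coefficients be independent standard normal or Laplace variables, and let $\sigma$ be uniform on $\Sigma$. Condition (A5) holds with $H_l=\Pi(L=l)$, using the log-concave class in the Laplace case.

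Suppose $f_0$ is periodic and $\beta$-Hölder. A trigonometric polynomial with $L\asymp\xi_N^{-d/\beta}$ terms approximates it within $\xi_N/2$. Matching its coefficients within a small multiple of $\xi_N/L$ has prior probability at least $e^{-CL\log N}$, as in Shen & Ghosal (2015). For $c<c_*$, Theorem 3.1 therefore gives the rate
$$
\xi_N=(\log N/N)^{\beta/(2\beta+d)}
$$
for every $\beta>0$. This is the usual minimax rate, up to the logarithm.

Appendix A.2 verifies (A5) for the continuous hyperparameters in (3).

The total $T_N$ may depend on the data. In the setting of Theorem 3.3(i), an analyst may therefore divide $0.9n$ by any consistent estimate of $\bar\kappa$ and scale the weights to that total. The sampler needs no other change.

## 5 Discussion

For the models and designs considered here, the total weight that a sample can bear across hierarchical priors is determined by the single-cluster problem (2). It is less than $n$ whenever some score design effect exceeds one. Rescaling the pseudo posterior draws afterwards does not address this failure, because the hyperparameters have already been fitted to sampling noise.

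The threshold concerns a class of priors. An individual prior, such as one for a regression of fixed dimension, may remain consistent above it. We have not treated the boundary $c=c_*$, growing clusters, vanishing inclusion probabilities, or the coverage of credible sets. For Gaussian priors with a non-normal likelihood, we obtain contraction below the log-concave threshold and an inconsistent prior above $1/\kappa(a)$, and the interval between them remains open.

## Appendix A: Proofs of the Theorems

The constants $C$ and $\eta$ may change from line to line. They do not depend on $N$, $x$, $\mu$ or $\sigma$.

By (A4), an event of reference probability $o(N^{-\alpha})$ has actual probability tending to zero. Events that involve only the population have the same probability under both designs. Averages of cluster variables bounded by $CY$ have exponentially small deviation probabilities, so they obey the law of large numbers under both designs. In particular, $\hat c\to c$ in probability.

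Nonzero weights lie in $[1/\gamma,\gamma]$. Condition (A1) gives $\ell_j\le Y$ and
$$
\begin{gathered}
\Lambda(u,\sigma)\le\gamma Y,\qquad \|\nabla_u^2\Lambda(u,\sigma)\|\le CYe^{C|u|},\\
|\Lambda(u,\sigma)-\Lambda(u',\sigma')|\le CYe^{C(|u|+|u'|)}(|u-u'|+|\sigma-\sigma'|).
\end{gathered}\tag{6}
$$
The last two bounds also hold for each $\ell_j$, with constants free of $\gamma$.

If $0<c_0\le1/(2k\gamma)$, the arithmetic–geometric mean inequality gives $e^{c_0\Lambda}\le1+\sum_j2c_0w_j(e^{\ell_j/2}-1)$. Since $E(w_j\mid x,y)=\bar\pi$,
$$
E(e^{c_0\Lambda(u,\sigma)}\mid x)\le1-c_0\bar\pi\sum_jh_j^2, \tag{7}
$$
where $h_j$ is the distance in (A2) at $u_j$. Jensen's inequality then gives $\Psi(c_0)=0$, so $c_*>0$.

The map $\mu\mapsto J_c(x,\mu,\sigma)$ is weakly continuous. Indeed, $e^{c\Lambda}$ is bounded and continuous in $u$, and (6) gives $|X_c|\le CY$ along any tight sequence. The inner supremum in (2) may therefore be taken over a countable dense subset of $\mathcal M$, and it is measurable.

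### A.1 Proof of Theorem 3.1

Choose $c_0<c<c_1<c_*$ with $0<c_0\le1/(2k\gamma)$. Write $\xi=\xi_N$ and $B=\{\bar h\ge M\xi\}$.

*Denominator.* Let $\bar\Lambda_i$ be the average of $\Lambda_i(f(x_i)-f_0(x_i),\sigma)$ under $\Pi$ conditioned on the set in (A6). On that set $|\ell_j|\le C\xi Y$. Since $E(e^{\ell_j}\mid x)=1$,
$$
-E\ell_j=E(e^{\ell_j}-1-\ell_j)\le C\xi^2 .
$$
Hence $E\bar\Lambda_i\ge-C\xi^2$ and $|\bar\Lambda_i|\le C\xi Y_i$, so that $Ee^{-\bar\Lambda_i}\le1+C\xi^2$. By Markov's inequality and $N\xi^2\ge\log N$, we have $\sum_i\bar\Lambda_i\ge-CN\xi^2$ outside an event of reference probability $N^{-\alpha-1}$. Jensen's inequality and (A6) give, with probability tending to one,
$$
\int L_{\hat c}\,d\Pi\ge e^{-CN\xi^2}. \tag{8}
$$

*Numerator.* By (7), Fubini's theorem and Markov's inequality,
$$
\int_BL_{c_0}\,d\Pi\le\exp\{(\alpha+1-c_0\bar\pi M^2)N\xi^2\}
$$
outside an event of reference probability $N^{-\alpha-1}$. Lemma B.2 gives $\int L_{c_1}d\Pi\le e^{CN\xi^2}$ with probability tending to one.

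Also with probability tending to one, $\hat c=\vartheta c_0+(1-\vartheta)c_1$ for some $\vartheta\in(0,1)$ bounded away from zero. Hölder's inequality yields
$$
\int_BL_{\hat c}\,d\Pi\le\Big(\int_BL_{c_0}\,d\Pi\Big)^{\vartheta}\Big(\int L_{c_1}\,d\Pi\Big)^{1-\vartheta}\le e^{(C-\eta M^2)N\xi^2},
$$
with $C$ and $\eta$ free of $M$. Divide by (8) and take $M$ large. ∎

### A.2 Proof of Theorem 3.2

By Lemma B.3, it suffices to verify (A5) and (A6) and to show that, for some $\eta>0$,
$$
\log\int L_{\hat c}\,d\Pi\ge\eta N\quad\text{with probability tending to one}. \tag{9}
$$

*Part (i).* Since $\Psi(c)>0$, some $\sigma_1$ has $E\sup_\mu J_c(x,\mu,\sigma_1)>0$. Apply monotone convergence along a countable dense subset of $\mathcal M$. This gives a measurable map $x\mapsto\mu_x\in\mathcal M$, with finitely many values, such that $EX_c(\mu_x,\sigma_1)>0$.

For $l\ge1$, form cells by intersecting the level sets of this map with the dyadic cubes of side $2^{-l}$. Under $\Pi_l$, let $f$ be the trend $U_0$ of (3) plus an independent effect on each cell, drawn from that cell's law $\mu_x$. Let $\Pi_0$ be the law of $U_0$. Give $f$ the prior $\sum_{l\ge0}2^{-l-1}\Pi_l$, and give $\sigma$ an independent prior with full support. Then (A5) holds. Every uniform neighborhood of the truth has positive mass, so (A6) holds for some $\xi_N\to0$.

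Take $l=\lceil3\log_2N\rceil$. The probability that two of the $x_i$ share a cube is at most $CN^22^{-l}\to0$. When none do, the effects $u_i$ at the points $x_i$ are independent under $\Pi_l$. Put
$$
X^R=\log\int_{|u|\le R}e^{c\Lambda(u,\sigma_1)}\mu_x(du).
$$
For a large fixed $R$, we have $|X^R|\le C_RY$, and $EX^R>0$ by monotone convergence.

For $0<\zeta\le1/2$, restrict the prior to the set
$$
\mathcal N=\{\|U_0-f_0\|_\infty\le\zeta,\ |\sigma-\sigma_1|\le\zeta\},
$$
which has positive mass. If $|\hat c-c|\le\zeta$ and $|u_i|\le R$, then on $\mathcal N$, by (6),
$$
\hat c\,\Lambda_i(f(x_i)-f_0(x_i),\sigma)\ge c\,\Lambda_i(u_i,\sigma_1)-C_R\zeta Y_i . \tag{10}
$$
Therefore
$$
\log\int L_{\hat c}\,d\Pi\ge\sum_i(X_i^R-C_R\zeta Y_i)-O(\log N).
$$
For small $\zeta$, the law of large numbers gives (9).

*Part (ii).* Lemma B.4 gives $c>c_*$.

We first check the prior conditions. A Matérn process with range $r$ and smoothness $\nu$ has spectral density proportional to $r^d(1+r^2|\theta|^2)^{-\nu-d/2}$. The logarithm of this density is Lipschitz in $\log r$, uniformly in $\theta$.

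Partition the plane of $(\log t,\log r)$ into squares of side $1/N$. For the $l$th square there is then a covariance kernel $K_l$ such that the kernel $K_{t,r}$ of $f$ satisfies $e^{-C/N}K_l\preceq K_{t,r}\preceq K_l$ throughout the square. At any $N$ points, the Gaussian law with kernel $K_{t,r}$ is consequently at most $e^{CkD/2}$ times the law with kernel $K_l$.

Take $H_l$ to be this constant times the prior mass of the square. The exponential moments give $\sum_lH_l^\lambda\le C_\lambda N^2$, which proves (A5). Condition (A6) holds for some $\xi_N\to0$, because $f_0$ is in the support of $U_0$ and $t$ can be arbitrarily small.

We now prove (9). By Lemma B.4, there is a $t_1>0$ such that $EX_c(\mu,\sigma_0)>0$, where $\mu$ is the law of $t_1za$ for standard normal $z$. With $\varphi$ the standard normal density, fix $R$ so that
$$
X^R=\log\int_{-R}^Re^{c\Lambda(t_1za,\sigma_0)}\varphi(z)\,dz
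$$
has positive mean. Define $\mathcal N$ as before, with $\sigma_1=\sigma_0$ and the further restriction $|t-t_1|\le\zeta$.

Fix $r$, and let $K$ be the correlation function of $U$. Put
$$
z_i=U(x_i/r),\qquad \nu_i=\sum_{i'\ne i}\big|K\big((x_i-x_{i'})/r\big)\big|,\qquad G=\{i:\nu_i\le\zeta\}.
$$
The correlation matrix of $(z_i)_{i\in G}$ has determinant at most one and eigenvalues at least $1-\zeta$. Its inverse has absolute row sums at most two. On $[-R,R]^G$ this has two consequences.

- The density of $(z_i)_{i\in G}$ is at least $\prod_{i\in G}\{\varphi(z_i)e^{-\zeta R^2}\}$.
- Given $(z_i)_{i\in G}$, each remaining $z_i$ is normal, with variance at most one and mean at most $2R\nu_i$ in absolute value.

For $i\in G$, use (10) with $u_i=t_1z_ia$. For $i\notin G$, use $\hat c\Lambda_i\ge-CY_ie^{C|z_i|}$ and apply Jensen's inequality conditionally on $(z_i)_{i\in G}$. Since $|X_i^R|\le C_RY_i$, we obtain
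$$
\log\int L_{\hat c}\,d\Pi(\cdot\mid r,\mathcal N)\ge\sum_i(X_i^R-C_R\zeta Y_i)-C_RW(r), \tag{11}
$$
where $W(r)=\sum_iY_ie^{C_R\nu_i}1\{\nu_i>\zeta\}$.

We have $e^{C_R\nu}1\{\nu>\zeta\}\le C_{R,\zeta}(e^{C_R\nu}-1)$. The function $K$ is bounded and integrable, and $x$ has a bounded density. Conditioning on cluster $i$ therefore gives
$$
EW(r)\le C_{R,\zeta}N\{\exp(C'_RNr^d)-1\}.
$$
By (4), there is a sequence $s_N$ with $Ns_N^d\to0$ and $\log\Pi(r\le s_N)=o(N)$. Average (11) over the prior conditioned on $r\le s_N$, using Jensen's inequality. The average of $W(r)$ depends only on the population and has expectation $o(N)$. Taking $\zeta$ small proves (9). ∎

### A.3 Proof of Theorem 3.3

*Part (i).* In this model $\kappa(a)=E\{\omega(a^\top\epsilon)^2\}/|a|^2$, so Lemma B.4 gives $c_*\le1/\kappa$.

For the lower bound, fix $x$, $\sigma$ and a Gaussian law $\mu$, and put $s=\sigma^2/\sigma_0^2$. Rotate coordinates so that $\mu$ has independent components $N(\sigma_0m_j,\sigma^2v_j/c)$. In these coordinates let $e_j=E(\epsilon_j^2\mid x)$, so that $\sum_je_j=k$. Gaussian integration gives
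$$
-\frac{2J_c}{\bar\pi}=\sum_jE\Big\{\frac{\log(1+\omega v_j)}{\omega}\Bigm| x\Big\}
+c\sum_j\Big[\frac1sE\Big\{\frac{(\epsilon_j-m_j)^2}{1+\omega v_j}\Bigm| x\Big\}+e_j\log s-e_j\Big]. \tag{12}
$$

Terms with $e_j=0$ are nonnegative. For the others, $e_j=E\{\epsilon_j(\epsilon_j-m_j)\mid x\}$, and the Cauchy–Schwarz inequality gives
$$
E\Big\{\frac{(\epsilon_j-m_j)^2}{1+\omega v_j}\Bigm| x\Big\}\ge\frac{e_j}{1+\bar\kappa v_j/e_j}.
$$
Since $z-1\ge\log z$, the $j$th square bracket in (12) is at least $-e_j\log(1+\bar\kappa v_j/e_j)$.

By definition, $\bar\kappa/e_j\ge E(\omega\mid x)$. With Jensen's inequality this yields
$$
e_j\log\Big(1+\frac{\bar\kappa v_j}{e_j}\Big)\le\bar\kappa\int_0^{v_j}\frac{dv}{1+vE(\omega\mid x)}\le\bar\kappa\,E\Big\{\frac{\log(1+\omega v_j)}{\omega}\Bigm| x\Big\}.
$$
Thus $J_c\le0$ whenever $c\bar\kappa\le1$. Under the assumptions for (5), both $\kappa$ and $\bar\kappa$ equal $E\omega\{1+(k-1)\rho\}$.

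*Part (ii).* All constants in this part are free of the design. Write
$$
\phi(b)=b^{-1}E\Big(\log\int e^{b\ell}d\mu\Bigm| x\Big),\qquad q=\int(|u|^2\wedge1)\,d\mu .
$$
Then $J_c=c\bar\pi E\phi(c\omega)$, where the expectation is over $\omega$. For $b\le1/2$, Jensen's inequality and (A2) give $\phi(b)\le\phi(1/2)\le-\eta q$. For $b>1/2$ we claim that
$$
\phi(b)\le Cbq+CE\big(Y1\{CbY\sqrt q>1\}\mid x\big). \tag{13}
$$

If $q$ exceeds a small fixed $q_0$, then (13) follows from $\ell\le Y$ by enlarging $C$. Otherwise let $S=\nabla\ell(0)$. Then $|S|\le CY$, and $\ell(u)\le S^\top u$ by concavity. Also $E(S\mid x)=0$, because $E(\ell(u)\mid x)$ is maximal at zero. By (15) in Appendix B, the quantity
$$
b^{-1}\log\int e^{b\ell}d\mu-S^\top\!\int u\,d\mu
$$
is at most $CbY^2q$ when $CbY\sqrt q\le1$. It is always at most $CY$. This proves (13).

Now $\Pr(\omega\ge t)\le\tau^2/t^2$, and hence $E\omega\le2\tau$. Therefore
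$$
E\phi(c\omega)\le q\{-\eta(1-4c^2\tau^2)+Cc\tau+Cc^2\tau^2\}.
$$
This is nonpositive when $c\tau$ is small, which proves the lower bound on $c_*$.

For the upper bound, restrict $u$ to the first coordinate axis, and let $\mu$ be the Laplace law with scale $s$. For all sufficiently small $s$, symmetry, Jensen's inequality and the Hessian bound in (6) give
$$
b^{-1}\log\int e^{b\ell}d\mu\ge-CYs^2 .
$$
If $\ell(1)\ge0$, concavity gives $\ell\ge\ell(1)/2$ on $[1/2,1]$. This interval has mass at least $e^{-1/s}$, so the same quantity is also at least $\ell(1)/2-1/(bs)$.

By (A2) and $E(e^{\ell(1)}\mid x)=1$, we have $E(\ell(1)^+\mid x)>0$. Choose $\eta$ so that this mean is at least $4\eta$ on a set of $x$ of positive probability. On that set,
$$
\phi(b)\ge\eta\,1\{b\ge1/(\eta s)\}-Cs^2 .
$$
Choose $t$ with $t^2\Pr(\omega\ge t)\ge\tau^2/2$, and set $s=1/(\eta ct)\le\sqrt2/(\eta c\tau)$. If $c\tau$ is large, then $s$ is small and
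$$
E\phi(c\omega)\ge\frac{\eta\tau^2}{2t^2}-\frac C{(\eta ct)^2}>0 .
$$
For all other $x$, the point mass at zero gives $J_c=0$. Hence $\Psi(c)>0$. ∎

## Appendix B: Enabling Lemmas

We use two published facts about log-concave laws. First, log-concavity is preserved under linear images and under reweighting by a log-concave function (Prékopa 1973). Second, for $R>0$ and $t\ge1$,
$$
\mu(|u|>tR)\le\mu(|u|>R)^{(t+1)/2} \tag{14}
$$
(Lovász & Simonovits 1993; Guédon 1999).

Write $q(\mu)=\int(|u|^2\wedge1)\,d\mu$. If $0<q\le1/4$, then $\mu(|u|>2\sqrt q)\le1/4$, and (14) gives
$$
\int e^{|u|/(C\sqrt q)}\,d\mu\le2 . \tag{15}
$$

The first lemma turns the inequality for expectations in (2) into an exponential inequality.

**Lemma B.1.** *Suppose (A1)–(A4) hold and $0<c_1<c_*$. There is a $\lambda\in(0,1]$ such that, for every $\sigma\in\Sigma$ and every measurable map $x\mapsto\mu_x\in\mathcal M$,*
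$$
E\exp\{\lambda X_{c_1}(\mu_x,\sigma)\}\le1 .
$$

*Proof.* Write $X=X_{c_1}(\mu_x,\sigma)$.

*Step 1: a dichotomy.* We show that for each $Q>0$ there is a $C_Q$ such that, given $x$, one of the following holds almost surely:

(a) $X\le CY-Q1_F$ for an event $F$ with $\Pr(F\mid x)\ge\eta$;

(b) $X\ge-C_QY$.

Here $C$ and $\eta$ do not depend on $Q$.

Consider the first alternative in (A3), and let $V_j=V(y_j,f_{0j}(x)+u_j,\sigma)$. Then $\Lambda\le\gamma Y-\delta_jV_j/\gamma$. Choose $R$ so that $e^{-c_1V_j/\gamma}\le e^{-Q}/2$ whenever $y_j\in\mathcal Y_0$ and $|u_j|>R$.

If $\mu_x(|u_j|\le R)\le e^{-Q}/2$ for some $j$, then (a) holds with $F=\{\delta_j=1,\ y_j\in\mathcal Y_0\}$. Otherwise, applying (14) to each marginal gives $\mu_x(|u|\le R')\ge1/2$ for some $R'$ that depends only on $R$, $Q$ and $k$. Then (b) follows from (6).

In the logistic case, attach to each pattern the number
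$$
A=\int\prod_{j:\delta_j=1}p(y_j\mid f_{0j}(x)+u_j)\,\mu_x(du)\in(0,1].
$$
With $b=\max(1,c_1\gamma,\gamma/c_1)$, Jensen's inequality gives $b\log A-C\le X\le b^{-1}\log A+C$ on that pattern. If some pattern of positive probability has $\log A\le-bQ$, then (a) holds. Otherwise (b) holds.

*Step 2: removal of case (a).* Let $X^0$ be the value of $X$ for the point mass at zero. By (6), $E(e^{\lambda X^0}\mid x)\ge1-C_1\lambda$ for a constant $C_1$.

Fix $Q$ so large that $E(CY-Q1_F\mid x)\le-C_1-1$. In case (a), Taylor expansion and the exponential moment of $Y$ give, for small $\lambda$,
$$
E(e^{\lambda X}\mid x)\le1-(C_1+1)\lambda+C\lambda^2\le1-C_1\lambda .
$$
Replacing $\mu_x$ by the point mass at zero for these $x$ can therefore only increase $Ee^{\lambda X}$. We may thus assume that $|X|\le CY$ everywhere.

*Step 3: size of $X$.* Put $q=q(\mu_x)$ and $\Delta^2=q+|\sigma-\sigma_0|^2$. We claim that
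$$
|X|\le CY^2\Delta . \tag{16}
$$
This is immediate if $q$ exceeds a small fixed $q_0$, and it follows from (6) if $q=0$.

Let $0<q\le q_0$. Jensen's inequality, (6) and (15) give $X\ge-CY\Delta$. Concavity in $u$ gives $\Lambda(u,\sigma)\le CY(|u|+|\sigma-\sigma_0|)$. If $Y\sqrt q$ is below a suitable constant, (15) then yields $X\le CY\Delta$. Otherwise $X\le CY\le CY^2\sqrt q$. This proves (16).

*Step 4: mean of $X$.* Choose $c_0<c_1<c_2<c_*$ with $0<c_0\le1/(2k\gamma)$, and write $c_1=\vartheta c_0+(1-\vartheta)c_2$. Convexity in $c$ gives
$$
X\le\vartheta X_{c_0}+(1-\vartheta)X_{c_2}.
$$
By (2), $EX_{c_2}\le0$. By (7), (A2) and Jensen's inequality, $E(X_{c_0}\mid x)\le-\eta\Delta^2$. Hence $EX\le-\eta E\Delta^2$. Together with (16), this gives
$$
Ee^{\lambda X}\le1+\lambda EX+\lambda^2E(X^2e^{\lambda|X|})\le1-(\eta\lambda-C\lambda^2)E\Delta^2\le1
$$
for small $\lambda$. ∎

The second lemma applies this inequality to one cluster after another. The dimension of a component $\Pi_l$ never enters, because each step involves only its law at one covariate value.

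**Lemma B.2.** *Suppose (A1)–(A5) hold and $0<c_1<c_*$. Then $\int L_{c_1}d\Pi\le e^{CN\xi_N^2}$ with probability tending to one.*

*Proof.* Fix $l$ and $\sigma$. Let $Z^{(i)}$ be the integral under $\Pi_l$ of the first $i$ factors of $L_{c_1}(\cdot,\sigma)$, with $Z^{(0)}=1$. Then
$$
Z^{(i)}/Z^{(i-1)}=\int e^{c_1\Lambda_i(u,\sigma)}\mu^{(i-1)}_{x_i}(du),
$$
where $\mu_x^{(i-1)}$ is the law of $f(x)-f_0(x)$ under $\Pi_l$ reweighted by the first $i-1$ factors.

This law belongs to $\mathcal M$, by preservation of log-concavity or by normal conjugacy. Under the reference design, the map $x\mapsto\mu_x^{(i-1)}$ is independent of cluster $i$. Lemma B.1 therefore shows that $(Z^{(i)})^\lambda$ is a supermartingale. Writing $Z_{l,\sigma}=Z^{(N)}$, we have $EZ_{l,\sigma}^\lambda\le1$.

By (A1), there is a grid $\Sigma_N\subset\Sigma$, of size polynomial in $N$, with the following property. Each $\sigma$ has a $\sigma'\in\Sigma_N$ for which $V(\cdot,\cdot,\sigma)\ge(1-1/N)V(\cdot,\cdot,\sigma')$. For this pair,
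$$
\Lambda(u,\sigma)\le(1-1/N)\Lambda(u,\sigma')+\gamma Y/N .
$$
The event $\sum_iY_i\le CN$ has probability tending to one. On it, $L_{c_1}(f,\sigma)\le C\{1+L_{c_1}(f,\sigma')\}$, and (A5) gives
$$
\int L_{c_1}\,d\Pi\le C\Big(1+\sum_{\sigma'\in\Sigma_N}\sum_lH_lZ_{l,\sigma'}\Big).
$$
Since $\lambda\le1$, the double sum has $\lambda$th moment at most $|\Sigma_N|\sum_lH_l^\lambda\le e^{CN\xi_N^2}$. Markov's inequality bounds it by $e^{C'N\xi_N^2}$ outside an event of reference probability $N^{-\alpha-1}$. ∎

The last two lemmas serve the converse.

**Lemma B.3.** *Suppose (A1) and (A4) hold. For every $\eta>0$ there is an $\varepsilon>0$ such that, for any prior, $\int_{\bar h\le\varepsilon}L_{\hat c}\,d\Pi\le e^{\eta N}$ with probability tending to one.*

*Proof.* On the event $\hat c\le2c$, for any $R>0$,
$$
\hat c\Lambda\le G+2c\gamma kY1\{Y>R\},\qquad G=2c\gamma\sum_j(\ell_j^+\wedge R).
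$$
Choose $R$ so that the second term has mean below $\eta/3$. Its sum over the clusters is then at most $\eta N/3$ with probability tending to one.

For fixed $(f,\sigma)$, we have $\ell_j^+\le(e^{\ell_j}-1)^+$. The conditional mean of the right side is a total variation distance, so it is at most $h_j$. As $G$ is bounded,
$$
Ee^G\le1+C_R\,\bar h(f,\sigma).
$$
Choose $\varepsilon$ with $C_R\varepsilon\le\eta/3$. The variables $G_i$ depend only on the population. Fubini's theorem and Markov's inequality give $\int_{\bar h\le\varepsilon}e^{\sum_iG_i}d\Pi\le e^{2\eta N/3}$ with probability tending to one. ∎

**Lemma B.4.** *Suppose (A1), (A2) and (A4) hold, and let $\mu_t=N(0,t^2aa^\top)$. If $c\,\kappa(a)>1$, then $EX_c(\mu_t,\sigma_0)>0$ for all small $t>0$. Consequently $c_*\le1/\kappa(a)$.*

*Proof.* Put $S=a^\top\nabla_u\Lambda(0,\sigma_0)$ and $I=-a^\top\nabla_u^2\Lambda(0,\sigma_0)a$. Kullback–Leibler divergence dominates $h^2$, so (A2) and (6) give $EI>0$.

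The function $e^{c\Lambda}$ is bounded and twice continuously differentiable in $u$. Hence, pointwise as $t\to0$,
$$
t^{-2}X_c(\mu_t,\sigma_0)\to\tfrac12(c^2S^2-cI).
$$
Jensen's inequality, symmetry and (6) give $t^{-2}X_c(\mu_t,\sigma_0)\ge-CY$ for $t\le1$. By Fatou's lemma,
$$
\liminf_{t\to0}t^{-2}EX_c(\mu_t,\sigma_0)\ge\tfrac12\,c\,EI\,\{c\,\kappa(a)-1\}>0 .
$$
Since $\mu_t$ belongs to both classes $\mathcal M$, it follows that $\Psi(c)>0$. ∎
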